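# The Discrepancy of Tie-Breaking over Partitioned Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partitioned vote ranks groups of candidates and leaves the members of each group tied. A positional scoring rule can be applied to such votes by averaging the scores within each tie, or by first breaking the ties. We ask whether the ties can be broken once, so that the two methods nearly agree under all scoring rules simultaneously. We consider $m$ candidates, an unbounded number of unweighted voters, and scoring vectors scaled to run from 1 to 0. We prove that the smallest error that can be guaranteed is $\Theta(\log^* m)$, where $\log^*$ is the iterated logarithm. The upper bound is existential, and uses the recently proved Komlós conjecture. We also derive a consequence for possible winners. A lead of more than 2 in averaged score makes a candidate a possible winner under any one rule. The lead that guarantees a single extension in which she wins under all rules is $\Theta(\log^* m)$.

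## 1 Introduction

Voters often sort the candidates into ranked groups without comparing the members of a group. Star ratings and truncated ballots are of this kind. Such votes are called *partitioned*, and there are two standard ways of applying a positional scoring rule to them. One gives each candidate the average score of the positions occupied by her group [8]. The other considers the *extensions* of the votes to linear orders. The second leads to the Possible-Winner problem of Konczak and Lang [13], which asks whether a distinguished candidate wins in some extension.

For arbitrary partial votes, this problem is NP-complete under every pure scoring rule other than plurality and veto [1, 2]. Kenig [12] studied it for partitioned votes. She gave a network flow algorithm for $k$-approval and for the rule $(2,1,\dots,1,0)$, and proved hardness for most other rules. Chakraborty and Kolaitis [4] continued this line for partial chains and truncated ballots. In all of these results the rule is fixed before the ties are broken.

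Kenig's network for $k$-approval involves only the ties that straddle the boundary between positions $k$ and $k+1$. By flow integrality, these ties can be broken so that every $k$-approval score is within 1 of its averaged value. But a long tie appears in the networks of many values of $k$, and their flows need not be consistent with any one order of that tie. Every scaled scoring vector is a convex combination of $k$-approval vectors, so an extension that served all $k$ would serve all scoring rules. Ties could then be broken before the rule is chosen, without noticeably favoring anyone.

In this work we determine, up to a constant factor, how well this can be done. There is always one extension in which every candidate's score, under every scaled scoring vector, is within $O(\log^* m)$ of her averaged score. The bound does not depend on the number of voters. We then construct profiles in which every extension has an error greater than $\log^* m-5$. In particular, no constant bound exists.

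We are not aware of earlier work on this question. The closest results round the matrix that records how often each candidate takes each position. Doerr, Friedrich, Klein and Osbild [5] round a matrix with constant error on all column sums and all row intervals. Halpern, Liu, Micha, Ng and Suksompong [10] construct rankings that represent all the top-$k$ counts of a profile proportionally. In these results the output need not extend prescribed votes. Our lower bound shows that this requirement changes the answer. Our upper bound uses the Komlós conjecture, proved by Guo, Fang and Lu [9], with an elementary proof by Karingula and Lovett [11]. A direct application of it gives $O(m)$. Halving the ties repeatedly incurs a new error at each of $\log m$ scales, and the main work is to keep these errors from accumulating.

## 2 Preliminaries

### 2.1 Partitioned profiles

Let $\mathcal C$ be a set of $m$ candidates. A *partitioned vote* is an ordered partition $A_1\succ A_2\succ\cdots$ of $\mathcal C$. We call each part, in each vote, a *tie*. A tie $B$ occupies an interval $I_B$ of $|B|$ consecutive positions, where position 1 is the top. A *partitioned profile* $\mathcal O$ is a finite list of partitioned votes. A *refinement* of $\mathcal O$ replaces each tie by an ordered partition of it. An *extension* is a refinement in which all votes are linear orders.

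### 2.2 Positional scoring rules

A *scoring vector* is a real vector $\alpha$ with $1=\alpha_1\ge\dots\ge\alpha_m=0$. This scaling does not affect the winners. For an extension $\mathcal V$, let $N(\mathcal V,a,k)$ be the number of votes that rank $a$ in the first $k$ positions. This is the $k$-approval score of $a$, and her score under $\alpha$ is
$$s_\alpha(\mathcal V,a)=\sum_{k=1}^{m-1}(\alpha_k-\alpha_{k+1})\,N(\mathcal V,a,k).\tag{1}$$
A candidate *wins* if her score is strictly the largest, and is a *possible winner* if she wins in some extension.

Let $\bar N(\mathcal O,a,k)$ and $\bar s_\alpha(\mathcal O,a)$ be the expectations of these scores in a uniformly random extension. Thus $\bar s_\alpha$ is the *averaged score*. The *lead* of $c$ under $\alpha$ is $\bar s_\alpha(\mathcal O,c)-\max_{a\ne c}\bar s_\alpha(\mathcal O,a)$.

Logarithms have base 2, and $\log^*x$ is the number of times that $\log$ must be applied to $x$ to reach a value of at most 1.

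### 2.3 Rounding tools

For a vector $\nu$ indexed by positions, $\nu(I)$ is its sum over $I$, and $\nu[k]$ is its sum over the first $k$ positions. We write $\|\nu\|=\max_I|\nu(I)|$, where $I$ ranges over intervals. A scalar is regarded as a vector supported on one position.

**Theorem 1** ([9, 11])**.** *For any vectors $v_i\in\mathbb R^d$, finitely many, with $\|v_i\|_2\le1$, there are signs such that $\|\sum_i\pm v_i\|_\infty\le36$.*

The following consequence is proved in the appendix.

**Lemma 2.** *Consider finitely many random objects, each with finitely many outcomes and mean zero.*

1. *If each object is a vector of Euclidean norm at most 1, we can select one outcome of each so that their sum has maximum norm at most 72.*
2. *Suppose that object $i$ is a family $(\nu_{i,u})_u$ of vectors on a fixed interval of $2L$ positions, $L\ge2$, and that always $\sum_u\|\nu_{i,u}\|_1^2\le1$. Then we can select outcomes so that $\|\sum_i\nu_{i,u}\|=O(\log^{3/2}L)$ for every $u$.*

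A family of sets is *laminar* if any two of its members are disjoint or nested. The next lemma is a standard form of flow integrality; see [3].

**Lemma 3.** *Given $x\in[0,1]^E$ and two laminar families on a finite set $E$, there is a random 0/1 vector with mean $x$ whose sum over each set of either family is the sum of $x$ over that set, rounded up or down.*

We combine it with summation by parts:
$$\Big|\sum_j\eta_jf_j\Big|\le2\quad\text{if $f$ is monotone, $0\le f_j\le1$, and all partial sums of $\eta$ lie in $[-1,1]$.}\tag{2}$$

We also use the Chernoff and Bernstein inequalities, and the Lovász local lemma [7]. The latter says that finitely many events can all be avoided if each has probability at most $p$, each is independent of all but at most $d\ge1$ others, and $4pd\le1$.

## 3 Summary of Results

**Definition 4** (Discrepancy)**.** The *discrepancy* of a partitioned profile $\mathcal O$ is
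$$\operatorname{disc}(\mathcal O)=\min_{\mathcal V}\ \max_{\alpha,\,a}\ |s_\alpha(\mathcal V,a)-\bar s_\alpha(\mathcal O,a)|,$$
where $\mathcal V$ ranges over its extensions.

By (1), the inner maximum equals $\max_{a,k}|N(\mathcal V,a,k)-\bar N(\mathcal O,a,k)|$.

**Example 5.** One vote that ties all $m$ candidates has discrepancy $1-1/m$. A profile of $m$ such votes has discrepancy 0, since we can use the $m$ cyclic shifts of one order. Breaking these ties independently at random would give errors of order at least $\sqrt m$.

**Theorem 6.** *There is an absolute constant $C$ for which the following hold.*

1. *If all ties of a partitioned profile have size at most $b$, where $b\ge2$, then its discrepancy is at most $C\log^*b$.*
2. *For every $m\ge2$, some partitioned profile on $m$ candidates has discrepancy greater than $\log^*m-5$.*

**Theorem 7.** *The following hold for partitioned profiles.*

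1. *If all ties have size at most $b$, where $b\ge2$, there is one extension in which, for every $\alpha$, any candidate whose lead under $\alpha$ exceeds $2C\log^*b$ wins under $\alpha$.*
2. *For each $\alpha$, a candidate whose lead under $\alpha$ exceeds 2 is a possible winner under $\alpha$.*
3. *If $\log^*m\ge11$, there is a profile on $m$ candidates in which a candidate $c$ has a lead greater than $\log^*m-9$ under every $\alpha$, and yet in every extension some rival has a larger $k$-approval score than $c$ for some $k$.*

Part 2 is a standard rounding argument, included for comparison. It shows that the candidate of part 3 is a possible winner under each scoring vector separately.

## 4 The Upper Bound

We show that ties can be shrunk to polylogarithmic size at constant cost.

**Proposition 8.** *There are constants $A$, $L_0$ and $C_0$ with the following property. If $L\ge L_0$ and all ties of $\mathcal O$ have size at most $L$, then $\mathcal O$ has a refinement $\mathcal O'$ with ties of size at most $8\lceil\log L\rceil^{2A}$ such that $|\bar N(\mathcal O',a,k)-\bar N(\mathcal O,a,k)|\le C_0$ for all $a$ and $k$.*

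We cut each tie into short cells and gradually round a fractional assignment of candidates to cells. Theorem 1 does most of the rounding. It leaves a sparse remainder, which each candidate rounds on her own, at all scales at once. This overfills some cells. In the spirit of the absorbing method [16], we set aside a reserve in advance to correct this.

**Parameters.** Let $K=\lceil\log L\rceil$ and $t=K^A$, and let $\ell$ be the power of two with $t^2\le\ell<2t^2$. The letter $P$ denotes a bound of the form $K^{O(1)}$, which may change between occurrences. *Its exponent never depends on $A$.* We take the integer $A$ so large that $P/\sqrt t\le1$ for every $P$ below, and then take $L_0$ sufficiently large.

Ties of size less than $4\ell$ are left unchanged and ignored. We identify position $k$ with the real interval $(k-1,k]$, and write $I_B=(u_B,v_B]$. Group the ties by $\lfloor u_B/L\rfloor$. For each $k$, at most two groups have a tie with $u_B<k<v_B$. It therefore suffices to treat one group, and its ties lie within $2L$ consecutive positions.

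### 4.1 Cells and runs

Let $U_X$ denote the uniform distribution on an interval $X$. The *cut points* of $B$ are the multiples of $\ell$ in $[u_B+\ell,v_B-\ell]$. There are at least two, and they divide $I_B$ into *cells*. The two end cells have lengths in $[\ell,2\ell)$, and the others have length $\ell$.

A *level* is a number $h\in\{\ell,2\ell,4\ell,\dots\}$ with $h\le L$. A *site* $(g,h)$ consists of a level $h$ and a multiple $g$ of $h$. The tie $B$ has a *run* at this site in the following two cases.

- If $h=\ell$ and $g$ is a cut point of $B$, the run is the union of the two cells that meet at $g$.
- If $h>\ell$ and $u_B+2h\le g\le v_B-2h$, the run is $(g-h,g+h]$.

The point $g$ divides a run $R$ into two *halves* $R^-$ and $R^+$. We put
$$\tau_R=U_{R^-}-U_{R^+}.$$
A run is *regular* if it equals $(g-h,g+h]$. If $R$ is a run of $B$ of level greater than $\ell$, then every interval $(g'-h',g'+h']\subseteq R$, where $(g',h')$ is a site, is also a run of $B$. We call these the *subruns* of $R$. For each $k$, only $O(K)$ sites carry a run with $\tau_R[k]\neq0$.

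The proof of the next lemma is deferred to the appendix.

**Lemma 9.**

1. *The cells of all ties can be ordered so that, for every $k$, the sequence $U_X[k]$ is monotone.*
2. *The runs at one site can be ordered so that, for every $k$, the sequence $\tau_R[k]$ is monotone. Its values lie in $[0,1]$.*
3. *Let $S$ be a union of consecutive cells of $B$. There is a vector $V_S$ such that every cell $X\subseteq S$ has an expansion*
$$U_X=V_S+\sum_R\lambda^S_R(X)\,\tau_R$$
*over the runs $R\subseteq S$ of $B$. The coefficients of each level have total absolute value $O(1)$, and $\lambda^S_R(X)=0$ unless $X$ is within distance $O(|R|)$ of $R$.*

### 4.2 Tokens and rounds

There is one *token* $e=(a,B)$ for each tie $B$ and each $a\in B$. It carries a probability vector $x_e$ on $I_B$ that is constant on each cell. Initially $x_e=U_{I_B}$. The *error* of a candidate is the sum of $x_e-U_{I_B}$ over her tokens. The *imbalance* of a tie is the same sum over its tokens. Our goal is to put every token on one cell, with zero imbalances and errors of norm $O(1)$. Each cell $X$ then holds exactly $|X|$ tokens, and the cells define $\mathcal O'$.

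In a *round*, some tokens each make a random choice. Every outcome of a choice prescribes *direct changes* to some vectors $x_e$. Each direct change has total mass zero, is constant on cells, and has mean zero. The $\ell_1$-norms of the direct changes of one outcome sum to $O(1)$. A direct change $\nu$ in a tie $B$ is offset by *indirect changes* in $B$, according to one of two rules.

**Rule I.** The tie has at least $t$ *blue* tokens, and $-\nu$ is divided equally among them.

**Rule II.** Write $\nu=\sum_R\lambda_R\tau_R$, linearly in $\nu$, with $\sum_R|\lambda_R|=O(K)\|\nu\|_1$. Lemma 9(3) provides such an expansion. Each *pair* $(B,R)$, consisting of a tie and one of its runs, is designated *thick* or *thin*. A thick pair has $t$ designated tokens of $B$, its *absorbers*, and each of them changes by $-\lambda_R\tau_R/t$. For a thin pair we only add $\lambda_R$ to a number $\mu(B,R)$, its *debt*, which is initially zero.

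A round may also keep track of further sums, called *tallies*. The contributions of a choice to the tallies must have mean zero and total $\ell_1$-norm $O(1)$.

**Lemma 10.** *The outcomes in a round can be selected so that the following hold.*

1. *The indirect changes alter each candidate's error by norm at most $P/\sqrt t$.*
2. *Under Rule I, the sum of the direct changes in each tie has norm at most $P$. Under Rule II, the sum of the coefficients $\lambda_R$ for each pair has absolute value at most $P$.*
3. *Each tally changes by norm $O(K^{3/2})$.*

*Proof.* The tokens of a tie belong to distinct candidates. If a vector $\nu$ is divided equally among at least $t$ of them, the candidates' shares satisfy $(\sum_a\|\nu_a\|_1^2)^{1/2}\le\|\nu\|_1/\sqrt t$. By the triangle inequality, this quantity is $O(K/\sqrt t)$ for all the indirect changes of one outcome together. The corresponding quantities for the sums in parts 2 and 3 are $O(K)$ and $O(1)$. Divide the three families by these bounds and apply Lemma 2(2) to their union. ∎

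**Lemma 11** (Descent)**.** *Let $\varepsilon=K^{-3}$. Consider a set of tokens that receive no indirect changes. Suppose that each $x_e$ is pointwise within a factor $1\pm\varepsilon$ of the uniform distribution on an interval. Suppose that this interval is divided into* tiles*, which are unions of consecutive cells and whose lengths differ by a factor of at most 3. Let each token contribute $x_e$, restricted to fixed sets of positions, to $O(1)$ tallies.*

*Then $O(K)$ rounds, under either rule, leave each of these tokens in one of two states.*

- ***Settled:** $x_e$ is its starting vector conditioned on one tile.*
- ***Frozen:** $x_e$ is within a factor 2 of $U_{S_e}$, where $S_e$ is a union of consecutive tiles. On each of these tiles it is proportional to its starting vector.*

*Each position lies in the supports of at most $P$ frozen tokens of any one candidate. Each tally changes by norm at most $P$. The direct changes alter each candidate's error by norm at most 1.*

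*Proof.* An active token carries its starting vector conditioned on an interval $S_e$ of at least two tiles. Take the tile containing the midpoint of $S_e$, and cut off the longer of the two parts of $S_e$ beside it. This splits $S_e$ into two sides, each with at least a fifth of its length. Let $p_e\in[1/6,5/6]$ be the mass of the left side. Let $\sigma_e$ be $x_e$ conditioned on the left side minus $x_e$ conditioned on the right side.

Put two active tokens in the same class if they have the same candidate, the same $j=\lfloor\log|S_e|\rfloor$, and the same endpoints and splitting point after rounding down to multiples of $\varepsilon2^j$. Within a class, $\|\sigma_e-\sigma_f\|_1=O(\varepsilon)$. Freeze $K^2$ tokens of each class, or all of them if there are fewer. At most $O(K\varepsilon^{-3})$ classes of one candidate meet a given position, which gives the bound on overlaps.

Every other active token $e$ chooses $\eta_e=1-p_e$ with probability $p_e$, and $\eta_e=-p_e$ otherwise. It changes by $\eta_e\sigma_e$, which moves it to one side. Each of the $K^2$ newly frozen tokens $f$ of its class changes by $-\eta_e\sigma_f/K^2$. The net direct change to the candidate has $\ell_1$-norm $O(\varepsilon)$.

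Apply Lemma 10 with two more kinds of tallies: $\sum\eta_e$ over each class, and $\varepsilon^{-1}$ times each candidate's direct change. A newly frozen token then moves mass $O(K^{-1/2})$ between its sides, so it has the required form. It takes no part in later rounds. Each candidate's direct change has norm $O(\varepsilon K^{3/2})$. Active supports shrink by a factor of at least $5/4$ per round, so $O(K)$ rounds suffice, and the bounds follow by summation. ∎

### 4.3 Proof of Proposition 8

**Step 1: Labels.** A run at the site $(g,h)$ has the *label* $(h,\ g/h\bmod2)$. There is one further label, *blue*. Let $q\le2K+1$ be the number of labels. Runs of one tie with the same label are disjoint. Regular runs with the same label are equal or disjoint, even across ties.

Let each token choose a uniformly random label. Consider the number of tokens of each tie with each label. Consider also, for each candidate $a$ and each label, the *candidate tally*: the sum of $x_e$ over her tokens with that label, each restricted to its tie's regular runs with that label. Apply Lemma 2(2) to the deviations of these quantities from their means.

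We obtain labels such that each tie $B$ has $|B|/q\pm P$ tokens of each label. Moreover, for each regular run $R$, the candidate tally of $a$ for the label of $R$ gives $R$ mass $\rho(a,R)\pm P$, where
$$\rho(a,R)=\frac1q\sum_{B\ni a:\ R\text{ is a run of }B}\frac{|R|}{|B|}.$$

**Step 2: The reserve.** The tiles of a token with label $(h,\pi)$ are the runs of its tie with that label, together with the at most two remaining end pieces. Their lengths lie in $[h,3h]$. If there is no such run, the only tile is $I_B$.

Apply Lemma 11 under Rule I to all tokens that are not blue. Use the candidate tallies and, for each tie and label, the sum of the corresponding $x_e$. All imbalances remain zero. A tie has at least $|B|/(2q)\ge t$ blue tokens, and each cell has length at least $\ell$. Hence, by Lemma 10(2), blue tokens remain within a factor $1\pm P/\ell$ of uniform.

A token *sits on* $R$ if it has the label of the run $R$ and has settled there. For a regular run $R$, let $n(a,R)$ be the number of tokens of $a$ that sit on it. At most $P$ frozen tokens contribute to her tally on $R$, so $n(a,R)=\rho(a,R)\pm P$.

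For a run $R$ of level greater than $\ell$, call $a$ *dense on $R$* if $n(a,R')\ge t$ for every subrun $R'$ of $R$, including $R$ itself. Since $\rho(a,R')\ge\rho(a,R)|R'|/|R|$, we have
$$n(a,R)\le Pt\,|R|/\ell\qquad\text{if $a$ is not dense on $R$.}\tag{3}$$

A *reserve* token is one that sits on a run of level $\ell$, or on a longer run on which its candidate is dense. A pair $(B,R)$ is *thick* if at least $t$ reserve tokens of $B$ sit on $R$, and we then fix $t$ of them as its absorbers. Otherwise the pair is *thin*.

The *helpers* of a thin pair $(B,R)$ are the tokens of $B$ that have the label of $R$, have positive mass on $R$, and are not reserve tokens. Their total mass on $R$ is at least $|R|/q-P-t\ge|R|/(2q)$, and it is spread uniformly over $R$.

From now on we use Rule II. After each of Steps 3, 4 and 5, the imbalance of $B$ will be
$$\sum_{R:\ (B,R)\text{ thin}}\mu(B,R)\,\tau_R,\qquad\text{with }|\mu(B,R)|\le P.\tag{4}$$

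**Step 3: Descent to cells.** Apply Lemma 11, with cells as tiles, to all tokens that are neither frozen nor reserve. If such a token $(a,B)$ sat on a run $R$, include its vector in one tally indexed by $(B,R)$ and one indexed by $(a,R)$. Afterwards the following hold.

- **(H1)** The helpers of a thin pair $(B,R)$ have total mass at least $\ell/(3q)$ on each cell of $R$.
- **(H2)** Each position lies in the supports of at most $Pt$ helpers of any one candidate.

The first family of tallies gives (H1). For (H2), at most $P$ of these helpers are frozen. Each of the others sat on one of the $O(K)$ regular runs containing the position, and has settled on the cell containing it. By (3) and the second family of tallies, each such run accounts for at most $Pt$ helpers.

**Step 4: The frozen tokens.** Let $\kappa$, with $2\le\kappa\le P$, bound the number of frozen tokens of one candidate whose supports share a position. The supports are intervals, so each candidate can color her frozen tokens with $\kappa$ colors such that tokens of one color have disjoint supports.

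Each candidate now makes two random choices, and all these choices are independent.

- She draws a cell $X_e$ for each of her frozen tokens, with $\Pr[X_e=X]=x_e(X)$. She uses Lemma 3, with one family requiring one cell per token, and the other consisting of the initial segments of the order in Lemma 9(1).
- She draws a uniformly random color, and declares her tokens of that color *free*.

A frozen token that is not free is placed on $X_e$. By (2), placing all of her frozen tokens in this way would change each prefix sum of her error by at most 2. Her free tokens have disjoint supports. So the change is at most 3, *whichever distributions on their supports the free tokens eventually receive*.

It remains to restore (4). For a frozen token $e$ of $B$ and a run $R\subseteq S_e$ of $B$, put $w_{e,R}=|R|/|S_e|$, and define
$$(\xi_{e,R},\ \zeta_{e,R})=\begin{cases}\big(\lambda_R^{S_e}(X_e)-\mathbb E\,\lambda_R^{S_e}(X_e),\ \ 0\big)&\text{if $e$ is not free,}\\[2pt] \big(0,\ \ w_{e,R}/K^2\big)&\text{if $e$ is free.}\end{cases}$$
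Placing $e$ adds $\sum_R\xi_{e,R}\tau_R$ to the imbalance of $B$. By Lemma 9(3) and $x_e\le2U_{S_e}$,
$$\mathbb E\,\xi_{e,R}=0,\qquad|\xi_{e,R}|=O(1),\qquad\mathbb E|\xi_{e,R}|=O(w_{e,R}).$$

The numbers $\zeta_{e,R}$ measure how much a free token can correct. We may add $\sum_R\theta_R\zeta_{e,R}\tau_R$ to it, for any $\theta_R\in[-1,1]$. Indeed, a position lies in $O(K)$ runs of $B$, so each entry changes by $O(1/(K|S_e|))$, while each entry on $S_e$ is at least $1/(2|S_e|)$.

For a pair $p=(B,R)$, let $\xi(p)$, $\zeta(p)$ and the *weight* $w(p)$ be the sums over the frozen tokens of $B$ with $R\subseteq S_e$. Extend this notation additively to sets of pairs. Put $T=\kappa^3K^6$, and note that $T\le P$.

*Claim. For a fixed set $G$ of pairs at one site, each of the following fails with probability $e^{-\Omega(K^2)}$:*
$$w(G)\ge T\ \Longrightarrow\ |\xi(G)|\le\zeta(G),\tag{5}$$
$$w(G)\le2T\ \Longrightarrow\ \sum_{p\in G}|\xi(p)|\le KT.\tag{6}$$

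All runs at the site share a position, so each candidate contributes at most $\kappa$ terms. Grouped by candidate, $\pm\xi(G)-\zeta(G)$ is a sum of independent variables of absolute value $O(\kappa)$. Its variance is $O(\kappa w(G))$ and its mean is $-w(G)/(\kappa K^2)$. By Bernstein's inequality, it is positive with probability $\exp(-\Omega(w(G)/(\kappa^3K^4)))$. This proves the claim for (5). For (6), the sum of all the $|\xi_{e,R}|$ has mean $O(T)$, and Chernoff's inequality applies to the same grouping.

We now specify the sets $G$. For each candidate $a$ and each site, list the thick pairs at that site with $0<w(p)<T$ in which $a$ owns an absorber. Use the order of Lemma 9(2). Cut the list into consecutive *batches* of weight in $[T,2T)$, followed by at most one *short* batch of weight less than $T$. Each listed pair lies in exactly $t$ batches, one for each of its absorbers. The batches do not depend on the random choices of this step.

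We require (5) and (6) for every single pair and every batch. We also require:

- **(H3)** For each thin pair $(B,R)$ and each cell $X\subseteq R$, at least $\ell/(12q)$ of its helpers have settled on $X$ or been placed on $X$.

The helpers of a pair belong to distinct candidates, and by (H1) the expected number is at least $\ell/(6q)$. So each requirement in (H3) also fails with probability $e^{-\Omega(K^2)}$.

A tie has at most $L$ tokens, and $w_{e,R}\ge1/L$. Hence each requirement depends on at most $2TL$ candidates. A candidate has at most $2\kappa L$ frozen tokens, a tie has at most $L$ runs, and a pair is involved in $O(t+L)$ requirements. The dependency degree is thus $L^{O(1)}=e^{O(K)}$. By the local lemma, we can fix choices that satisfy all the requirements.

We deal with the new imbalance $\xi(p)\tau_R$ of each pair $p=(B,R)$ of positive weight as follows.

1. If $w(p)\ge T$, then by (5) there is $\theta\in[-1,1]$ with $\xi(p)+\theta\zeta(p)=0$. Add $\theta\zeta_{e,R}\tau_R$ to each free token counted in $p$.
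2. If $w(p)<T$ and $p$ is thin, add $\xi(p)$ to its debt. By (6), $|\xi(p)|\le P$.
3. The remaining pairs are treated through their batches. For a batch $G$ of a candidate $a$, take $\theta_G\in[-1,1]$ with $\xi(G)+\theta_G\zeta(G)=0$, or $\theta_G=0$ if $G$ is short. For each $p\in G$, put $y_p=\xi(p)+\theta_G\zeta(p)$. Add $-y_p\tau_R/t$ to the absorber of $a$ in $p$, and add $\theta_G\zeta_{e,R}\tau_R/t$ to each free token counted in $p$.

In case 3, each of the $t$ batches containing $p$ adds a total of $-\xi(p)\tau_R/t$ to the tie. So (4) is restored. The multiplier $\theta_R$ of a free token is an average of numbers in $[-1,1]$, so its change is allowed.

We must also bound the effect of case 3 on the owner $a$ of the absorbers, who may have arbitrarily many batches. Fix $k$ and a site. Every batch has $\sum_p|y_p|\le P$ by (6), and $\sum_py_p=0$ unless it is short. A batch that is not short therefore changes the $k$-th prefix sum of her error by at most $P/t$ times the oscillation of $\tau_R[k]$ over the batch. By Lemma 9(2), these oscillations sum to at most 1. The short batch contributes at most $P/t$. Only $O(K)$ sites matter for $k$, so the total is at most $P/t$.

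**Step 5: The free and reserve tokens.** In one round, let each free token choose a cell according to its current vector. The effect of these direct changes on the errors was counted in Step 4.

Next we perform one round for each level $h$, from the largest down to $2\ell$. A regular run $R$ at $(g,h)$ has subruns $R_1,R_2,R_3$ of level $h/2$, centered at $g-h/2$, $g$ and $g+h/2$. Comparing the four quarters of $R$ gives
$$\tau_R=\beta_1\tau_{R_1}+\beta_2\tau_{R_2}+\beta_3\tau_{R_3},\qquad(\beta_1,\beta_2,\beta_3)=(\tfrac12,1,\tfrac12).\tag{7}$$

Each reserve token $e$ that is currently on a run $R$ of level $h$ moves to $R^-$ with probability $x_e(R^-)$, and to $R^+$ otherwise. This is a direct change $\eta_e\tau_R$ with $|\eta_e|\le1$. Its candidate $a$ is dense on $R$, so we can fix $t$ of her reserve tokens that have sat on $R_i$ since Step 2, for each $i$. Each of these receives the direct change $-\eta_e\beta_i\tau_{R_i}/t$. By (7), the direct changes leave her error unchanged.

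In Rule II we expand all these changes in the runs $R_i$, so only absorbers of level $h/2$ are used. These have not moved yet. Apply Lemma 10, with the sum of the numbers $\eta_e\beta_i$ as a tally for each candidate and each run of level $h/2$. The token $e$ is now uniform on a half of $R$. That half is a run of level $h/2$, and if $h/2>\ell$, then $a$ is dense on it.

Before it first moves, a reserve token on $R$ has the form $U_R+y\tau_R$. Each of the $O(K)$ rounds, and the correction in Step 4, changes $y$ by at most $P/t$. Thus $|y|<1/3$ throughout, and the token remains a probability vector. Similarly, the debts remain at most $P$ in absolute value.

**Step 6: The debts.** Every token is now on a cell or on a run of level $\ell$. To cancel a term $\mu(B,R)\tau_R$ of (4), it suffices to move mass $|\mu(B,R)|\,\tau_R[g]\le P$ across each cut point $g$ inside $R$, from one adjacent cell to the other.

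A cell of $B$ is the source of at most $2q$ such transfers. By (H3), we can greedily give each transfer its own $\lfloor\ell/(24q^2)\rfloor$ helpers on that cell. They share the transfer equally, so each moves mass at most $P/\ell$ to one adjacent cell. All imbalances are now zero.

The $k$-th prefix sum of an error is affected only by helpers whose cells lie within distance $2\ell$ of $k$. By (H2), it changes by at most $Pt/\ell\le1$.

**Step 7: Integrality.** Every token is still on a cell or on a run of level $\ell$. For a token on such a run $R$, put $z_e=x_e(R^-)$. The total mass of a tie $B$ to the left of a cut point $g$ is the integer $g-u_B$. Hence the numbers $z_e$ of its tokens on the run at $g$ have an integer sum.

Round the $z_e$ by Lemma 3. The first family preserves these sums. The second consists, for each candidate and site, of the initial segments of her tokens in the order of Lemma 9(2). Put $e$ on $R^-$ if $z_e$ is rounded to 1, and on $R^+$ otherwise. The imbalances remain zero. By (2), each site changes a prefix sum of an error by at most 2, and only $O(1)$ sites of level $\ell$ affect a given prefix.

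Every token is now on a cell. The direct changes of the two descents, the frozen tokens, and Steps 6 and 7 each contributed $O(1)$ to the errors. The indirect changes of the $O(K)$ rounds and the absorbers of Step 4 contributed at most $P/\sqrt t\le1$ in total. All ties of the resulting refinement have size less than $4\ell<8K^{2A}$. ∎

## 5 The Lower Bound

A vote that ties everyone must favor the candidates it ranks first. We add many copies of a smaller profile, in such a way that one copy consists entirely of favored candidates.

**Lemma 12.** *For every $m\ge1$ there is a partitioned profile $\mathcal O$ on $m$ candidates such that every extension $\mathcal V$ has a candidate $a$ and a position $k$ with*
$$N(\mathcal V,a,k)-\bar N(\mathcal O,a,k)>\log^*m-5.$$

*Proof.* Call the left side the *excess*. We construct profiles $\mathcal O_d$ on $s_d$ candidates that force an excess of at least $\delta_d$. Start with one vote on one candidate, so $s_0=1$ and $\delta_0=0$.

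Given $\mathcal O_d$, put $s=s_d$, $r=2^{d+2}$ and $M=\binom{rs}{s}$. The candidates of $\mathcal O_{d+1}$ form the set $\{1,\dots,M\}\times\{1,\dots,rs\}$, so $s_{d+1}=rsM$. Let $Y_1,\dots,Y_M$ be the $s$-element subsets of $\{1,\dots,rs\}$, and define the disjoint windows
$$W_j=\big(sM+(j-1)s,\ \ sM+js\big].$$
The profile consists of the following votes.

- One vote $o$ ties all the candidates.
- For all $1\le i,j\le M$, there is a copy of $\mathcal O_d$ on the candidates $\{i\}\times Y_j$, occupying the positions $W_j$. In each vote of this copy, the other candidates fill the remaining positions in a fixed strict order.

Consider an extension. Among the first $sM$ candidates in the extension of $o$, some $s$ have the same first coordinate. They form a set $\{i\}\times Y_j$. The corresponding copy of $\mathcal O_d$ gives an excess of at least $\delta_d$ to some $a\in\{i\}\times Y_j$ at some $k\in W_j$.

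The vote $o$ adds $1-k/(rsM)\ge1-2/r$ to this excess. In every other copy, $a$ either has a fixed position or is confined to a window disjoint from $W_j$. So the other copies add nothing. We may therefore take $\delta_{d+1}=\delta_d+1-2^{-d-1}$, which gives $\delta_d>d-1$.

It remains to bound $s_d$. We have $s_1=16$. For $d\ge1$ we have $r\le s_d$, and hence $s_{d+1}\le2^{2s_d^2}$. The numbers $\gamma_d=8s_d^2$ thus satisfy $\gamma_{d+1}\le2^{\gamma_d}$ and $\log^*\gamma_1=4$. It follows that $\log^*s_d\le d+3$.

Take the largest $d$ with $s_d\le m$. Then $\log^*m\le d+4$. Append $m-s_d$ candidates, in a fixed strict order, to the bottom of every vote of $\mathcal O_d$. ∎

## 6 Putting it all together

*Proof of Theorem 6.* Part 2 follows from Lemma 12. For part 1, let $f(L)=8\lceil\log L\rceil^{2A}$. Increase $L_0$ so that $f(f(L))\le\log L$ for all $L\ge L_0$. After at most $2\log^*b$ applications of Proposition 8, all ties have size at most $L_0$, and each $\bar N(\cdot,a,k)$ has changed by at most $2C_0\log^*b$.

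Now let each remaining tie choose a uniformly random order. This changes the array $\bar N$ by a vector of mean zero with at most $L_0^2$ nonzero entries, all in $[-1,1]$. Lemma 2(1) gives an extension with a further error of at most $72L_0$. ∎

*Proof of Theorem 7.* For part 1, take the extension given by Theorem 6(1). Part 2 is proved in the appendix.

For part 3, take the profile $\mathcal O$ of Lemma 12 on $m-1$ candidates, and append $c$ at the bottom of each of its $n$ votes. Put $\Delta=\log^*m-8$. Since $\log^*(m-1)\ge\log^*m-1$, every extension gives some rival of $c$ an excess greater than $\Delta+2$, necessarily at some $k<m$. We add complete votes that nearly equalize the rivals and put $c$ ahead.

For each $0\le k\le m$, round the numbers $\bar N(\mathcal O,a,k)$ up or down to integers $F(a,k)$ with the same sum $nk$. Fix a set $D$ of $\Delta$ rivals and a large integer $Q$. Put $H(a,0)=0$ and $H(a,m)=Qm$, and for $0<k<m$ put
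$$H(a,k)=\begin{cases}Qk+\Delta&\text{if }a=c,\\ Qk-1&\text{if }a\in D,\\ Qk&\text{otherwise.}\end{cases}$$
The $m\times m$ integer matrix with entries $(H-F)(a,k)-(H-F)(a,k-1)$ is nonnegative for large $Q$. All its row and column sums equal $Qm-n$. By König's theorem it is a sum of permutation matrices, and we add the corresponding complete votes.

For $0<k<m$, the $k$-approval score of $c$ is now $Qk+\Delta$ in every extension. The averaged $k$-approval score of each rival lies strictly between $Qk-2$ and $Qk+1$. By (1), the lead of $c$ exceeds $\Delta-1=\log^*m-9$ under every $\alpha$. Complete votes do not affect excesses. So in every extension some rival has, for some $k$, a $k$-approval score greater than $(Qk-2)+(\Delta+2)=Qk+\Delta$. ∎

## Appendix

*Proof of Lemma 2.* (1) We round bit by bit, as in [15]; see [6] for discrepancy with more than two outcomes. Allow arbitrary means, and suppose that all probabilities are multiples of $2^{-j}$, where $j\ge1$. In each object, an even number of outcomes have a probability that is an odd multiple of $2^{-j}$. Pair them up. Apply Theorem 1 to the differences of the paired vectors, and move probability $2^{-j}$ within each pair according to its sign.

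All probabilities become multiples of $2^{-j+1}$, and the sum of the means changes by at most $72\cdot2^{-j}$ in maximum norm. Repeating this selects one outcome of each object, with a total change of at most 72. For general probabilities, approximate them by dyadic ones and use the fact that there are finitely many selections.

(2) Halve the interval of positions recursively. This gives $O(\log L)$ partitions into intervals. Represent an outcome by the numbers $\nu_{i,u}(J)$, for all $u$ and all intervals $J$ of these partitions. This vector has Euclidean norm $O(\sqrt{\log L})$. Every interval is a disjoint union of $O(\log L)$ intervals $J$, so part 1 gives the claim. ∎

*Proof of Lemma 9.* (1) Every cell has an endpoint that is a multiple of $\ell$, and contains a grid interval $(i\ell,(i+1)\ell]$. A cell that extended strictly beyond another on both sides would therefore contain two grid intervals. This is impossible, as its length is less than $2\ell$. So the cells can be ordered with both endpoints nondecreasing, and then $U_X[k]$ is nonincreasing.

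(2) At a site of level greater than $\ell$, all runs coincide. At a site $(g,\ell)$, at most one half of a run is longer than $\ell$. Order the runs by $|R^+|-|R^-|$, so that both $|R^-|$ and $|R^+|$ are monotone. For $k\le g$ we have $\tau_R[k]=U_{R^-}[k]$, which is monotone in $|R^-|$. For $k\ge g$ we have $\tau_R[k]=1-U_{R^+}[k]$, which is monotone in $|R^+|$.

(3) We walk from $X$ to an interval that depends only on $S$, and take $V_S$ to be the uniform distribution on that interval. Stepping from one half of a run $R$ to the other changes the uniform distribution by $\pm\tau_R$. Stepping from a half of a regular run to the whole run changes it by $\pm\tau_R/2$. If $|S|\le16\ell$, walk along the cells to the first cell of $S$.

Otherwise, call $(g-h,g]\subseteq S$ *deep* if $(g,h)$ is a site and the interval has distance at least $h$ from both ends of $S$. Two adjacent deep intervals of equal length form a run of $B$. All cells of $S$ except the first and last are deep, so at most one step takes us to a deep interval of length $\ell$.

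While the current length $h$ satisfies $|S|>16h$, take two steps towards the end of $S$ that was farther away. The current interval then has distance at least $3h$ from both ends. So its dyadic parent, of length $2h$, is deep and is a run, and we step to it. Once $|S|\le16h$, take at most 16 steps to the leftmost deep interval of length $h$.

The walk makes $O(1)$ steps at each level. Its steps at level $h$ occur within distance $O(h)$ of $X$. ∎

*Proof of Theorem 7(2).* We find an extension in which every score under $\alpha$ is within 1 of its averaged value, following the forest rounding of [14]. For a tie $B$, let $\Pi_B$ be the set of $y\in\mathbb R^B$ whose sum over each $Y\subseteq B$ is at most the sum of the $|Y|$ largest scores in $I_B$, with equality for $Y=B$. Start with the points $y_B\in\Pi_B$ given by averaging, and repeat the following two operations.

- If the inequality of a nonempty proper subset $Y$ is tight, split $B$ into $Y\succ B\setminus Y$. The restrictions of $y_B$ lie in the two new polytopes.
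- If no such inequality is tight, look for a cycle in the incidence graph of the candidates and the ties of size at least two. Alternately increase and decrease the entries along it until some such inequality becomes tight.

Both operations preserve each candidate's total, and the process ends with a forest. Root each tree at a candidate, and process the ties from the root downwards. When a tie is processed, only its parent can already have a nonzero error. Rank the parent last in the tie if her error is positive, and first otherwise. Rank the other members arbitrarily.

Every entry of $y_B$ lies between the smallest and largest scores of $I_B$, so all errors remain in $[-1,1]$. A candidate whose lead exceeds 2 therefore wins in this extension. ∎
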